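# The best guaranteed gain over the empirical distribution function when the spectrum has gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the distributions with a density and a finite mean whose characteristic function vanishes on a known closed set $Z$ of positive frequencies, bounded away from zero. We show that the largest reduction in mean integrated squared error that any estimator can guarantee over this class, relative to the empirical distribution function, is $(\pi n)^{-1}\int_Z t^{-2}dt+o(n^{-1})$. When the remaining frequencies form a bounded set whose bands and adjacent gaps obey a power law with exponent $d\in[0,1)$, we find the exact order of the next term. This order changes form at $d=1/2$, and no kernel estimator with a nonrandom kernel and bandwidth attains it.

## 1 Introduction

The empirical distribution function $F_n$ has been known to be asymptotically minimax since Dvoretzky, Kiefer and Wolfowitz (1956). Let $X_1,\dots,X_n$ be independent, with distribution function $F$, density $f$, characteristic function $\varphi$ and finite mean. We measure the error of an estimator $\hat F$ by
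$$\mathrm{MISE}(\hat F)=\mathbb E\int\{\hat F(x)-F(x)\}^2dx,$$
so that $\mathrm{MISE}(F_n)=\psi(F)/n$, where $\psi(F)=\int F(1-F)$. The usual competitor of $F_n$ is the kernel estimator $F_{nh}(x)=n^{-1}\sum_jK\{(x-X_j)/h\}$, with $K$ the integral of a kernel $k$.

Under ordinary smoothness assumptions, smoothing only affects lower-order terms. Their minimax theory is due to Golubev and Levit (1996). The situation changes if $\varphi$ vanishes outside an interval $[-M,M]$. Berg and Politis (2009) found a pointwise first-order improvement in that case. Chacón, Monfort and Tenreiro (2014) proved that, for superkernels with Fourier transform $\varphi_k=1$ on $[-1,1]$ and for the sinc kernel,
$$\mathrm{MISE}(F_{nh})=n^{-1}\{\psi(F)-h\psi(K)\},\qquad 0\le h\le 1/M. \tag{1}$$
Thus a gain of order $1/n$ can be guaranteed over the whole class.

This paper asks how large such a guarantee can be when every estimator is allowed. We also allow $\varphi$ to vanish on intervals below its top frequency, a case excluded by the condition $C_f=D_f$ in the bandwidth theorems of Chacón et al. (2014). Let $\Omega\subset(0,\infty)$ be a known open set containing an interval $(0,\epsilon)$, and let $Z=(0,\infty)\setminus\Omega$. Write $\mathcal F_\Omega$ for the absolutely continuous distributions with finite mean and $\varphi=0$ on $Z$. The *best guaranteed gain* is
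$$\Gamma_n(\Omega)=\sup_{\hat F}\ \inf_{F\in\mathcal F_\Omega}\ n\{\mathrm{MISE}(F_n)-\mathrm{MISE}(\hat F)\}. \tag{2}$$

The closest earlier result is that of Ibragimov and Khas'minskii (1983). They showed that, for densities with spectrum in a symmetric compact set, the minimax MISE of density estimation is asymptotically the measure of the set divided by $2\pi n$. Problem (2) needs more than a first-order evaluation of the risk, because $\psi(F)$ is unbounded on $\mathcal F_\Omega$ while the gain to be identified is bounded.

Section 2 gives the limit of $\Gamma_n(\Omega)$ for every $\Omega$. It then gives our main result, the exact rate of convergence under a power law for the bands of a bounded $\Omega$. Section 3 contains two examples and Section 4 the proofs. These use two familiar tools: the van Trees inequality (Gill and Levit, 1995), and variance reduction through functions of known mean (Qin and Lawless, 1994; Oryshchenko and Smith, 2019).

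## 2 Main results

We may assume that $\hat F-F_n\in L^2$, since otherwise the loss is infinite. Let $\varphi_n$ be the empirical characteristic function and put $\hat\varphi(t)=\varphi_n(t)-it\int e^{itx}(\hat F-F_n)(x)dx$. Parseval's identity gives
$$\int(\hat F-F)^2=\frac1\pi\int_0^\infty t^{-2}|\hat\varphi-\varphi|^2dt,\qquad \psi(F)=\frac1\pi\int_0^\infty t^{-2}(1-|\varphi|^2)dt. \tag{3}$$
Conversely, every statistic $\hat\varphi$ with $(\hat\varphi-\varphi_n)/t\in L^2(0,\infty)$ defines an estimator.

### 2.1 Limit of the guaranteed gain

Let $F_n^\Omega$ be the estimator with $\hat\varphi=\varphi_n1_\Omega$. For bounded $\Omega$ it is the kernel estimator with $h=1$ and $K(x)=\frac12+\pi^{-1}\int_\Omega t^{-1}\sin(tx)dt$. By (3), every $F\in\mathcal F_\Omega$ satisfies
$$n\{\mathrm{MISE}(F_n)-\mathrm{MISE}(F_n^\Omega)\}=\Gamma(\Omega):=\frac1\pi\int_Zt^{-2}dt. \tag{4}$$
To first order, nothing more can be guaranteed.

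**Theorem 1.** *For every $\Omega$ as above, $\Gamma_n(\Omega)\ge\Gamma(\Omega)$ and $\Gamma_n(\Omega)\to\Gamma(\Omega)$ as $n\to\infty$.*

*Remark 1.* A first-order improvement can therefore be guaranteed over $\mathcal F_\Omega$ if and only if $Z$ has positive Lebesgue measure. This is a statement about the worst case, and it does not exclude larger gains at individual distributions.

### 2.2 Order of the second term

Let $\Omega$ be bounded, and call its connected components *bands*. Let $N(s)$ be the number of bands of length at least $s$. Let $N_*(s)$ count those that are also followed by a gap of length at least $s$, that is, the points $z$ with $(z-s,z)\subset\Omega$ and $[z,z+s]\subset Z$. Our condition is that, for some $d\in[0,1)$, some $c,C>0$ and all small $s$,
$$c\,s^{-d}\le N_*(s)\le N(s)\le C\,s^{-d}. \tag{5}$$
Every finite union of bounded intervals satisfies (5) with $d=0$. In general, $d$ is the inner Minkowski dimension of the boundary of $\Omega$ (see Lapidus and Pomerance, 1993). We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$.

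**Theorem 2.** *If $\Omega$ is bounded and satisfies (5), then*
$$\Gamma_n(\Omega)-\Gamma(\Omega)\asymp\varepsilon_n:=\begin{cases}n^{-(1-d)/(3-2d)},&0\le d<1/2,\\ n^{-1/4}(\log n)^{1/2},&d=1/2,\\ n^{-(1-d)/2},&1/2<d<1.\end{cases}$$
*The upper bound uses only the last inequality in (5), and the lower bound only the first.*

*Remark 2.* Informally, the three regimes arise as follows. Suppose $f$ is spread over a length $1/\delta$. In a gap, $\varphi_n$ is pure noise, and it predicts the error of $\varphi_n$ within distance $\delta$ of the gap. This yields a gain $\delta^{1-d}$.

At a larger distance $s$ from a gap there are two possibilities. If $\varphi$ is small there, it pays to shrink $\varphi_n$. If not, the noise in the gap is correlated with the error at the *low* frequency $s$, which has the large weight $s^{-2}$ in (3). In either case scale $s$ yields $s^{1-d}(n\delta s)^{-1/2}$. Wide bands dominate the sum over scales when $d<1/2$, and narrow bands when $d>1/2$.

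*Remark 3.* The results are unchanged if $\hat F$ must be a distribution function. The distribution functions in $F_n+L^2$ form a closed convex set containing $F$, so projecting onto it cannot increase the loss.

### 2.3 Kernel estimators

Let $\Gamma_n^{\rm lin}(\Omega)$ be (2) restricted to estimators $\hat\varphi=\lambda\varphi_n$, where $\lambda$ is a nonrandom function that may depend on $n$ and $\Omega$. Taking $\lambda(t)=\varphi_k(ht)$ covers all nonrandom choices of kernel and bandwidth. Put $r(t)=\operatorname{dist}(|t|,Z)$.

**Theorem 3.** *If $\Omega$ is bounded, there is a constant $C$ such that, for large $n$,*
$$0\le\Gamma_n^{\rm lin}(\Omega)-\Gamma(\Omega)\le C\int_\Omega\frac{dt}{1+nr(t)}.$$
*Under (5) the right side is $O(n^{-(1-d)})$ if $d>0$ and $O(n^{-1}\log n)$ if $d=0$. In both cases it is $O(\varepsilon_n^2)$.*

## 3 Examples

### 3.1 Example 1

The class in (1) corresponds to $\Omega=(0,M)$, and $F_n^\Omega$ is then the sinc estimator with $h=1/M$. Its gain $1/(\pi M)$ is asymptotically the best that any estimator can guarantee. The trapezoidal superkernel of Chacón et al. (2014), with the same bandwidth, obtains the fraction $4\log2-2\approx0.77$ of it. The largest further reduction in MISE that can be guaranteed has exact order $n^{-4/3}$, whereas kernel estimators can guarantee only $O(n^{-2}\log n)$ more.

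For $\Omega=(0,1)\cup(2,3)$ the orders are the same. Here $\Gamma(\Omega)=5/(6\pi)$, which is $2.5$ times the gain obtained from the top frequency alone.

### 3.2 Example 2

For $0<d<1$ let $a_j=2-j^{1-1/d}$ and
$$\Omega=(0,1)\cup\bigcup_{j\ge1}(a_{2j},a_{2j+1}).$$
Since $a_{j+1}-a_j\asymp j^{-1/d}$, condition (5) holds. Theorems 2 and 3 give the following rates.

| $d$ | exact order of $\Gamma_n-\Gamma$ | bound for $\Gamma_n^{\rm lin}-\Gamma$ |
|---|---|---|
| $1/4$ | $n^{-3/10}$ | $O(n^{-3/4})$ |
| $1/2$ | $n^{-1/4}(\log n)^{1/2}$ | $O(n^{-1/2})$ |
| $2/3$ | $n^{-1/6}$ | $O(n^{-1/3})$ |

All these classes have spectrum in $[-2,2]$, yet the exponent in $\varepsilon_n$ tends to zero as $d\to1$.

## 4 Proofs

Unless stated otherwise, $\Omega$ is bounded, $t_0=\min Z$ and $M=\sup\Omega$. Positive constants $c,C$ depend only on $\Omega$ and $d$, and may change from line to line. We write $e_t(x)=e^{itx}$, and fix a Schwartz function $b$ whose Fourier transform equals $1$ on $[-M,M]$.

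The function $r$ is even, $1$-Lipschitz and at most $M$. Define
$$V(s)=|\{t\in\Omega:r(t)\le s\}|,\qquad J(\delta)=\int_\Omega\{\delta+r(t)\}^{-1/2}dt=\frac12\int_0^\infty\frac{V(s)\,ds}{(\delta+s)^{3/2}}.$$
The band $(0,t_0)$ contributes $\min(t_0,s)$ to $V(s)$, and any other band of length $l$ contributes $\min(l,2s)$. Hence $V$ is bounded and concave, $V(0+)=0$, and
$$\min(t_0,s)\le V(s)\le\int_0^{2s}N(u)du. \tag{6}$$
Also $J(\delta)\ge c$ for $\delta\le1$.

The first lemma limits the gain of all estimators, and does not assume (5).

**Lemma 1.** *If $n^{-1/2}\le\delta\le\min(1,t_0/8)$, then*
$$\Gamma_n(\Omega)-\Gamma(\Omega)\le C\{V(\delta)+(n\delta)^{-1/2}J(\delta)\}.$$

*Proof.* We construct a prior on $\mathcal F_\Omega$ from a filtered, truncated exponential of a Gaussian process. Expectation under the prior is denoted by $\mathsf E$.

*Step 1: the process.* Put $\kappa=(n\delta)^{-1/2}\le\delta^{1/2}$, $\varrho=\delta+r$, and
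$$S(u)=\kappa(\delta+|u|)^{-5/4}\varrho(u)^{1/2},\qquad u\in\mathbb R.$$
Then
$$\sigma^2:=\int S\le C\delta^{1/4},\qquad S(u)\le(1+|u-v|/\delta)^2S(v),\qquad S*S\le CS. \tag{7}$$
The first two bounds are immediate. For the third, by symmetry it suffices to integrate $S(v)S(u-v)$ over $|v|\le|u-v|$, where $|u-v|\ge|u|/2$. Use $\varrho(u-v)^{1/2}\le\varrho(u)^{1/2}+\min(|v|,M)^{1/2}$ and $\int S(v)\min(|v|,M)^{1/2}dv\le C\kappa$. Since $\kappa\le\varrho^{1/2}$, this gives
$$S*S(u)\le C\kappa(\delta+|u|)^{-5/4}\{\sigma^2\varrho(u)^{1/2}+\kappa\}\le CS(u).$$

Let $\xi$ be a measurable, real, centred stationary Gaussian process with covariance $\int e^{iux}S(u)du$. By Wick's formula, $\mathsf E\,\xi(x)^j\xi(0)^j=\int e^{iux}\nu_j(du)$, where $\nu_j$ is a combination, with bounded nonnegative coefficients, of the unit mass at $0$ and $S,\dots,S^{*j}$. So $\nu_j$ is at most $C_j$ times the sum of the unit mass at $0$ and $S(u)du$.

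*Step 2: the prior.* Let
$$m(x)=1+\delta^2x^2,\qquad \theta(u)=\min\{1,(r(u)/\delta-1)_+\}.$$
The function $\theta$ is even, continuous, compactly supported and piecewise linear with finitely many pieces. Hence the operator $\Theta$ with $\Theta e_u=\theta(u)e_u$ is convolution with a bounded real function that is $O(x^{-2})$. Put $Y_j=\Theta(\xi^j)$, which is almost surely well defined. Note that $Y_0=1$.

Fix a strictly positive Schwartz density $f_*$ with spectrum in $[-1,1]$, for instance a band-limited Schwartz density convolved with a normal one. Let $f_0(x)=\delta f_*(\delta x)$, $q=22$ and $Q=q(q+1)$. Define
$$g=f_0\Big\{\sum_{j=0}^q\frac{m^jY_j}{j!}+Rm^Q\Big\},\qquad R=C_0\sum_{j=1}^q\int(Y_j/m)^q\,dx.$$
The moments of $Y_j(x)$ are bounded in $x$, so $\mathsf ER<\infty$. Since $Y_j=Y_j*b$ and $m(y)\le2m(x)\{1+(x-y)^2\}$, Hölder's inequality gives
$$\sup_x\,(Y_j/m)^q\le C\int(Y_j/m)^q. \tag{8}$$
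Apply $|y|\le(2q)^{-1}+(2q)^{q-1}y^q$ with $y=m^jY_j$. By (8), a large enough constant $C_0$ ensures that $g\ge f_0/2$.

Let $t\in Z$. The Schwartz function $f_0m^je_t$ has spectrum in $[t-\delta,t+\delta]$, where $\theta=0$. Therefore $\int f_0m^je_tY_j=\int\xi^j\,\Theta(f_0m^je_t)=0$. Also $\int f_0m^Qe_t=0$. Thus $f=g/\int g$ is the density of a random $F\in\mathcal F_\Omega$, and $\mathsf E\psi(F)\le2\mathsf E\int|x|g<\infty$.

If $\phi$ is real and bounded, the same construction applies to $\xi+z\phi$ for all real $z$ at once. The resulting $g$ is at least $f_0/2$ and is a polynomial in $z$. Its coefficients are bounded by a random multiple of $f_0m^Q$, because (8) also applies to each $\Theta(\xi^i\phi^l)$.

*Step 3: an information inequality.* We have $1/m(x)=\int e^{ivx}p(v)dv$ with $p(v)=(2\delta)^{-1}e^{-|v|/\delta}$. For $t\in\Omega$ put
$$\phi_t=\frac{e_t-1}{m}=\int e_v\,\eta_t(v)dv,\qquad \eta_t(v)=p(v-t)-p(v).$$
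Let $a$ be the real or the imaginary part of $e_t-1$. Write $a/m=\int e_v\eta(v)dv$ and $I=\int|\eta|^2/S<\infty$. There is a Gaussian linear functional of $\xi$ with variance $I$ whose covariance with $\xi(x)$ is $a(x)/m(x)$. Hence $\xi=\xi'+za/m$, with $z\sim N(0,1/I)$ independent of $\xi'$.

Condition on $\xi'$, and denote differentiation in $z$ by a dot. The score is $\ell=\dot g/g-\int\dot g/\int g$, and the derivative of $\int af$ is $\operatorname{Cov}_f(a,\ell)$. The van Trees inequality states that every estimator $\hat a$ satisfies
$$\mathsf E\,\mathbb E\Big(\hat a-\int af\Big)^2\ge\frac{\{\mathsf E\operatorname{Cov}_f(a,\ell)\}^2}{n\,\mathsf E\operatorname{Var}_f\ell+I}.$$
The integration by parts behind it is valid here, since $\hat a$ may be taken bounded, $g$ is polynomial in $z$, and $g\ge f_0/2$.

By $x^2/y\ge2x-y$, the left side multiplied by $n$ is at least
$$\mathsf E\operatorname{Var}_fa-\mathsf E\operatorname{Var}_f(\ell-a)-I/n.$$
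Moreover, $\operatorname{Var}_f(\ell-a)\le4\int(\dot g-ag)^2/f_0$. Average over $\xi'$ and add the real and imaginary parts. With the dot now denoting the complex-linear derivative in the direction $\phi_t$, we obtain
$$\mathsf E\big\{1-|\varphi(t)|^2-n\mathbb E|\hat\varphi(t)-\varphi(t)|^2\big\}\le4\,\mathsf E\int\frac{|\dot g-(e_t-1)g|^2}{f_0}+\frac1n\int\frac{\eta_t^2}{S}. \tag{9}$$
For $t\in Z$ the left side is at most $1$. So by (3), $\pi(\Gamma_n-\Gamma)$ is at most the integral of the right side of (9) against $t^{-2}dt$ over $\Omega$. We bound this integral using
$$|\eta_t(v)|\le\frac{Ct}{\delta+t}\{p(v-t)+p(v)\}. \tag{10}$$

*Step 4: the second term of (9).* By (7), $\int p(v-t)^2S(v)^{-1}dv\le C/\{\delta S(t)\}$. Since $\varrho\ge t_0/2$ on $[0,t_0/2]$, this term contributes at most
$$C\kappa^2\int_\Omega\frac{S(t)^{-1}+S(0)^{-1}}{(\delta+t)^2}dt\le C\kappa\Big\{\int_\Omega(\delta+t)^{-3/4}\varrho(t)^{-1/2}dt+\delta^{1/4}\Big\}\le C\kappa J(\delta).$$

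*Step 5: the first term of (9).* Since $\dot Y_j=j\Theta(\phi_t\xi^{j-1})$,
$$\frac{\dot g-(e_t-1)g}{f_0}=\sum_{j=0}^{q-1}\frac{m^{j+1}}{j!}\{\Theta(\phi_t\xi^j)-\phi_t\Theta(\xi^j)\}-(e_t-1)\frac{m^qY_q}{q!}+m^Q\{\dot R-(e_t-1)R\}. \tag{11}$$
Powers of $m$ are harmless, because $\int f_0m^i$ is finite and independent of $\delta$.

Consider the last two terms of (11). We have $|e_t-1|\le tm/\delta$, $\mathsf EY_j(x)^2\le C\sigma^{2j}$, and
$$\mathsf E|\Theta(\phi_t\xi^j)(x)|^2=\int\Big|\int e^{ivx}\eta_t(v)\theta(u+v)dv\Big|^2\nu_j(du)\le Ct^2/\delta^2.$$
For Gaussian polynomials of degree at most $q$, and their $L^2$ limits, the $L^{2q}$ norm is at most a constant times the $L^2$ norm (Janson, 1997, Chapter 5). Minkowski's and Hölder's inequalities then give $\mathsf ER^2\le C\delta^{-2}\sigma^{2q}$ and $\mathsf E|\dot R|^2\le Ct^2\delta^{-4}\sigma^{2q-2}$. So these two terms contribute at most $C\delta^{-4}\sigma^{2q-2}\le C\delta^{5/4}\le CV(\delta)$.

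For the sum in (11), the same spectral formula holds with $\theta(u+v)-\theta(u)$ in place of $\theta(u+v)$. By Cauchy–Schwarz, (10) and Step 1, its contribution is at most $C\{W(0)+\int WS\}$, where
$$W(u)=\int\omega(v)\{\theta(u+v)-\theta(u)\}^2dv,\qquad \omega(v)=\int_\Omega\frac{p(v-t)+p(v)}{(\delta+t)^2}dt\le\frac{C}{(\delta+|v|)^2}.$$

First let $|u|\le t_0/4$, so that $\theta(u)=1$. If $\theta(u+v)\ne1$ then $r(u+v)<2\delta$. This forces $|v|>t_0/2$ and $r(t)\le2\delta+|u|+|v-t|$. The part of $\omega$ involving $p(v)$, and the part with $t\le t_0/4$, therefore contribute at most $C\delta^{-1}e^{-t_0/(4\delta)}\le C\delta$. In the remaining part substitute $y=v-t$. Concavity of $V$ gives
$$W(u)\le C\delta+C\int p(y)V(2\delta+|u|+|y|)dy\le C\{V(\delta)+V(|u|)\}.$$
Consequently,
$$W(0)+\int_{|u|\le t_0/4}WS\le CV(\delta)+C\kappa\int_0^{t_0}\frac{V(u)\,du}{(\delta+u)^{5/4}}\le C\{V(\delta)+\kappa J(\delta)\}.$$

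Now let $|u|>t_0/4$, so that $S(u)\le C\kappa\varrho(u)^{1/2}$. If $\theta(u)\neq\theta(u+v)$, name the two points $y,y'$ so that $\theta(y)>\theta(y')$. Then $|y|\in\Omega$ and $r(y')<\min\{2\delta,r(y)\}$. It follows that $\varrho(u)\le\varrho(y)\le3\delta+|v|$. Hence
$$\int_{|u|>t_0/4}WS\le C\kappa\int_\Omega\varrho(y)^{1/2}\int\frac{dv}{\{\varrho(y)+|v|\}^2}\,dy\le C\kappa J(\delta).\qquad\square$$

For the converse, put $\alpha=1-d$. Let $\delta_n$ be $n^{-1/(1+2\alpha)}$, $n^{-1/2}\log n$ or $n^{-1/2}$, according as $d<1/2$, $d=1/2$ or $d>1/2$. Then $\delta_n\ge n^{-1/2}$ for $n\ge3$, and $\varepsilon_n=\delta_n^\alpha$.

**Lemma 2.** *If $N_*(s)\ge cs^{-d}$ for small $s$, then $\Gamma_n(\Omega)-\Gamma(\Omega)\ge c\,\varepsilon_n$ for large $n$.*

*Proof.* We use an estimator $\hat\varphi=\varphi_n1_\Omega-\Delta$, with $\Delta$ supported in $\Omega$. Write $\zeta=\varphi_n-\varphi$ and $(\zeta,\Delta)_*=\operatorname{Re}\int_\Omega t^{-2}\zeta\bar\Delta\,dt$, with associated norm $\|\cdot\|_*$. By (3),
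$$\pi n\{\mathrm{MISE}(F_n^\Omega)-\mathrm{MISE}(\hat F)\}=n\mathbb E\{2(\zeta,\Delta)_*-\|\Delta\|_*^2\}. \tag{12}$$
All bounds below are uniform in $F\in\mathcal F_\Omega$.

*Step 1: scales and subsamples.* Fix a small $s_*\le t_0/6$. For each $s\le s_*$, choose a set $\mathcal E_s$ of between $cs^{-d}$ and $Cs^{-d}$ of the points counted by $N_*(4s)$.

Let $\tau=\Lambda\delta_n$, where $\Lambda\ge1$ is a constant to be fixed last. Until then, $c$ and $C$ do not depend on $\Lambda$, and $n$ is large in terms of $\Lambda$. Let $\mathcal S$ be the set of integer powers of $4$ in $[\tau,s_*]$, and put
$$\rho_s=(n\tau s)^{-1/2}\le1/\Lambda,\qquad \Sigma_n=\sum_{s\in\mathcal S}s^\alpha\rho_s.$$
Summing the geometric series in each of the three cases gives $c_\Lambda\varepsilon_n\le\Sigma_n\le C\varepsilon_n$, with $c_\Lambda>0$. Also $\Sigma_n\ge c(n\tau)^{-1/2}$.

Split the sample into three parts. Part 0 has $n_0=\lceil n(n\tau)^{-3/4}\rceil$ observations, and parts 1 and 2 have at least $n/3$ each. Let $P_i$ denote the average over part $i$, and $\mathbb E_0$ the expectation given part 0.

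Suppose $H=\int_Ze_u\gamma(u)du$, with $\gamma\in L^1$ determined by parts 0 and 1. Then $\int Hf=0$, so conditioning on those two parts gives
$$n\mathbb E_0\{\overline{\zeta(t)}P_2H\}=\mathbb E_0\int H\bar e_tf,\qquad n\mathbb E_0|P_2H|^2\le3\,\mathbb E_0\int|H|^2f. \tag{13}$$

*Step 2: an envelope.* Let $\Phi(x)=(1+x^2)^{-1}$ and $p_i=(\Phi*f)(i)$ for $i\in\mathbb Z$, so that $\sum_ip_i\le C$. Since $f=f*b$, there is a constant $C_1$ with $f\le C_1p_i/6$ on $[i,i+1]$. Define
$$w(x)=\tau+C_1P_0\Phi(x-\cdot),\qquad A=\{w>2\tau\},\qquad p_A=\int_Af.$$
Then $\int(w-\tau)=\pi C_1$ and $|A|\le\pi C_1/\tau$.

At most $C/\tau$ indices satisfy $C_1p_i/6>\tau$. For each of them, Chernoff's bound gives $P_0\Phi(i-\cdot)\ge p_i/2$ except with probability at most $e^{-n_0p_i/8}$. Also $\Phi(x-y)\ge\Phi(i-y)/3$ for $x\in[i,i+1]$. Hence the event $\mathcal G=\{f\le w\text{ everywhere}\}$ fails with probability at most $C\tau^{-1}\exp\{-c(n\tau)^{1/4}\}$. The estimates in Steps 3–5 are made on $\mathcal G$.

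*Step 3: a correction next to the gaps.* Let $\chi$ be smooth and even, with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Put $s_j=2^j\tau/(8C_1)$ and $a(u)=(2\pi)^{-1}\int_Ae^{-iux}dx$. For $j\ge0$ with $s_j\le M$, define
$$g_j=\int_0^\infty e_u\{\chi(u/s_{j+1})-\chi(u/s_j)\}a(u)du,\qquad\beta_j=\int g_jf.$$
The function $g_j$ has spectrum in $[s_j,4s_j]$. It is the convolution of $1_A$ with an $L^1$-normalized dilate of a fixed Schwartz function, so $|g_j|\le C$. Since $p_A=\int a\varphi$ and $\int\chi(u/s_0)|a(u)|du\le1/4$, we have
$$p_A\le\tfrac14+2\sum_j|\beta_j|.$$

Let $L_j=\bigcup_{z\in\mathcal E_{s_j}}(z-s_j,z-s_j/2)$ if $s_j\le s_*$. For the boundedly many other $j$, let $L_j=\Omega\cap(M-s_*,M)$. These sets lie in $\Omega\cap[t_0/2,M]$ and have bounded overlap. They satisfy $|L_j|\ge cs_j^\alpha$ and $L_j+[s_j,4s_j]\subset Z$. Put
$$\Delta_1(t)=\sum_j1_{L_j}(t)\,\overline{P_1g_j}\;P_2(e_tg_j),\qquad G_1=\sum_j|\beta_j|^2\int_{L_j}t^{-2}dt.$$
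By (13),
$$n\mathbb E_0(\zeta,\Delta_1)_*=G_1,\qquad n\mathbb E_0\|\Delta_1\|_*^2\le C(G_1+1/n). \tag{14}$$
Cauchy–Schwarz gives $(\sum_j|\beta_j|)^2\le CG_1\sum_js_j^{-\alpha}\le CG_1\tau^{-\alpha}$. Therefore
$$p_A\ge1/2\quad\text{implies}\quad G_1\ge c\tau^\alpha\ge c\Sigma_n. \tag{15}$$

*Step 4: a correction at low frequencies.* For $s\in\mathcal S$ let $B_s=\bigcup_{z\in\mathcal E_s}[z,z+s]\subset Z$, so that $cs^\alpha\le|B_s|\le Cs^\alpha$. We work in $L^2(B_s)$, with inner product linear in its first argument. Let $y(x)$ be the function $u\mapsto e^{-iux}$. For bounded $\phi\ge0$, define the operator $T_\phi$ by
$$\langle T_\phi\gamma,\gamma\rangle=\int|\langle\gamma,y(x)\rangle|^2\phi(x)dx.$$
It is increasing in $\phi$, has trace $|B_s|\int\phi$, and equals $2\pi$ times the identity when $\phi=1$. Thus $T=T_w$ satisfies $T\ge2\pi\tau$ always, and $T\ge T_f$ on $\mathcal G$.

For $t\in(2s,3s)$ set
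$$v_t=\mathbb E\{e_t(X_1)y(X_1)\},\qquad\gamma_t=T^{-1}P_1(e_ty),\qquad G(t)=\langle T^{-1}v_t,v_t\rangle.$$
Separating mean and variance gives
$$\mathbb E_0\langle T\gamma_t,\gamma_t\rangle\le G(t)+|B_s|/(n\tau). \tag{16}$$
The intervals $(2s,3s)$ are disjoint subsets of $\Omega$. On them let $\Delta_2(t)=P_2\langle\gamma_t,y\rangle$, and let $\Delta_2=0$ elsewhere. Put $G_2=\sum_s\int_{2s}^{3s}t^{-2}G(t)dt$. From (13), (16) and $\sum_s|B_s|\rho_s^2\le C\Sigma_n/\Lambda$, we get
$$n\mathbb E_0(\zeta,\Delta_2)_*=G_2,\qquad n\mathbb E_0\|\Delta_2\|_*^2\le C(G_2+\Sigma_n/\Lambda). \tag{17}$$

*Step 5: shrinkage.* Extend $\gamma_t$ by zero outside $B_s$, and define
$$\Delta_3(u)=u^2\sum_{s\in\mathcal S}\frac{\tau\rho_s}{s}\int_{2s}^{3s}\overline{\gamma_t(u+t)}\,dt.$$
The term indexed by $s$ vanishes outside $U_s=\bigcup_{z\in\mathcal E_s}(z-3s,z-s)$. The $U_s$ are disjoint subsets of $\Omega\cap[t_0/2,M]$, and we call their union $U$. Use Cauchy–Schwarz, $\tau\|\gamma_t\|^2\le\langle T\gamma_t,\gamma_t\rangle$, $n\tau\rho_s^2=1/s$ and (16) to obtain
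$$n\mathbb E_0\|\Delta_3\|_*^2\le C\sum_ss^{-2}\int_{2s}^{3s}\mathbb E_0\langle T\gamma_t,\gamma_t\rangle dt\le C(G_2+\Sigma_n/\Lambda). \tag{18}$$

Write $\zeta=\zeta_0+\zeta'$, where $\zeta_0(t)$ is the sum of $n^{-1}\{e_t(X_j)-\varphi(t)\}$ over part 0. A change of variable shows that
$$(\zeta',\Delta_3)_*=\sum_s\frac{\tau\rho_s}{s}\int_{2s}^{3s}\operatorname{Re}\langle\gamma_t,\zeta'(t-\cdot)\rangle\,dt.$$
Here $\zeta'(t-\cdot)$ is the sum of $n^{-1}\{e_t(X_j)y(X_j)-v_t\}$ over parts 1 and 2. Hence
$$n\mathbb E_0\langle\gamma_t,\zeta'(t-\cdot)\rangle=\operatorname{tr}(T^{-1}T_f)-G(t).$$

To bound the trace, take $\phi=f1_{A^c}\le2\tau$. Then $T_\phi\le4\pi\tau$, and so
$$\operatorname{tr}(TT_\phi)=2\pi\tau\operatorname{tr}T_\phi+\operatorname{tr}(T_{w-\tau}T_\phi)\le C\tau|B_s|.$$
The Cauchy–Schwarz inequality for traces now gives
$$\operatorname{tr}(T^{-1}T_f)\ge\operatorname{tr}(T^{-1}T_\phi)\ge\frac{(\operatorname{tr}T_\phi)^2}{\operatorname{tr}(TT_\phi)}\ge\frac{c\,|B_s|(1-p_A)^2}{\tau}.$$
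The terms involving $G(t)$ add up to at most $C\tau G_2\le G_2$. We conclude that
$$n\mathbb E_0(\zeta',\Delta_3)_*\ge c(1-p_A)^2\Sigma_n-G_2. \tag{19}$$

*Step 6: conclusion.* Take $\Delta=\epsilon(\Delta_1+\Delta_2)+\epsilon^2\Delta_3$ with $0<\epsilon\le1$. We have $2\epsilon^2|(\zeta_0,\Delta_3)_*|\le\|\zeta_01_U\|_*^2+\epsilon^4\|\Delta_3\|_*^2$. Together with (14) and (17)–(19), this shows that on $\mathcal G$
$$\begin{aligned}n\mathbb E_0\{2(\zeta,\Delta)_*-\|\Delta\|_*^2\}\ge{}&(2\epsilon-C\epsilon^2)(G_1+G_2)+c\epsilon^2(1-p_A)^2\Sigma_n\\&-C(\Sigma_n/\Lambda+1/n)-n\|\zeta_01_U\|_*^2.\end{aligned}$$
Fix $\epsilon$ with $C\epsilon\le1$. By (15), the first line on the right is at least $c\Sigma_n$, whether or not $p_A\ge1/2$. Next fix $\Lambda$ so large that $C\Sigma_n/\Lambda$ is at most half of this. The other two terms are negligible, since $1/n=o(\Sigma_n)$ and
$$n\mathbb E\|\zeta_01_U\|_*^2\le Cn_0/n\le C(n\tau)^{-3/4}=o(\Sigma_n).$$

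Finally, $\Delta$ always vanishes outside $[2\tau,M]$, and $\|\gamma_t\|\le C/\tau$. So the quantity inside the expectation in (12) is bounded by a fixed power of $n$. By Step 2, the complement of $\mathcal G$ contributes $o(\Sigma_n)$. Hence (12) is at least $c\,\varepsilon_n$, and (4) completes the proof. $\square$

*Proof of Theorem 1.* The inequality follows from (4). If $\Omega$ is bounded, take $\delta=n^{-1/2}$ in Lemma 1. Then $V(\delta)\to0$, and by dominated convergence
$$(n\delta)^{-1/2}J(\delta)=\int_\Omega\{\delta/(\delta+r(t))\}^{1/2}dt\to0.$$
For general $\Omega$ and any $M>0$, put $\Omega_M=\Omega\cap(0,M)$. Since $\mathcal F_{\Omega_M}\subset\mathcal F_\Omega$,
$$\limsup_n\Gamma_n(\Omega)\le\Gamma(\Omega_M)\le\Gamma(\Omega)+1/(\pi M).$$
Now let $M\to\infty$. $\square$

*Proof of Theorem 2.* The lower bound is Lemma 2. By (5) and (6), $V(s)\le C\min(s^\alpha,1)$. So $J(\delta)$ is $O(1)$, $O(\log(1/\delta))$ or $O(\delta^{\alpha-1/2})$, according as $d<1/2$, $d=1/2$ or $d>1/2$. In each case, Lemma 1 with $\delta=\delta_n$ gives the upper bound. $\square$

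*Proof of Theorem 3.* The first inequality follows from (4). For the second, take a prior on $\mathcal F_\Omega$ with $\mathsf E\psi(F)<\infty$, and put $\mu(t)=\mathsf E|\varphi(t)|^2$. The average of $n\mathbb E|\lambda\varphi_n-\varphi|^2$ is $|\lambda|^2(1-\mu)+n|1-\lambda|^2\mu$. Minimizing over $\lambda$ pointwise, as in Watson and Leadbetter (1963) and Abdous (1993), gives
$$\pi\{\Gamma_n^{\rm lin}(\Omega)-\Gamma(\Omega)\}\le\int_\Omega t^{-2}\frac{(1-\mu)^2}{1+(n-1)\mu}\,dt. \tag{20}$$

Let $f_1$ be the density proportional to $\{\sin(x/4)/x\}^4$. It has a finite mean, and its characteristic function $\varphi_1$ is positive on $(-1,1)$ and zero elsewhere. With probability $1/2$, let $f(x)=t_0f_1(t_0x)$. Otherwise draw $s$ uniformly from $\{s\ge t_0/2:r(s)\ge1/n\}$, put $l=t_0r(s)/(4M)$, and let
$$f(x)=lf_1(lx)(1+\cos sx).$$
In the second case $\varphi(t)=\varphi_1(t/l)+\frac12\varphi_1\{(t-s)/l\}$ for $t\ge0$. Hence $F\in\mathcal F_\Omega$ and $\psi(F)\le C/r(s)$.

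The first component gives $\mu\ge c$ on $(0,3t_0/4]$. If $t>3t_0/4$ and $r(t)\ge2/n$, every $s$ with $|s-t|\le t_0r(t)/(16M)$ can be drawn and satisfies $|s-t|\le l/2$. So $\mu(t)\ge cr(t)$ for such $t$. The right side of (20) is therefore at most
$$\frac Cn\,\mathsf E\psi(F)+C\int_\Omega\frac{dt}{1+nr(t)}\le C\int_\Omega\frac{dt}{1+nr(t)}=C\int_0^\infty\frac{nV(s)\,ds}{(1+ns)^2}.$$
The stated rates follow from $V(s)\le C\min(s^{1-d},1)$. $\square$
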